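# Complexity of Local Observation Consistency for Arbitrarily Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local observation consistency (LOC) and local relabeling observation consistency (LROC) can be verified in polynomial time for a deterministic plant. We ask whether they can be verified at once for all plants composed of copies of one deterministic agent, where every event is either private to a copy or shared by all copies. For the relabeling that forgets the identities of the agents, LOC for all numbers of agents is undecidable, and the least number of agents that violates it has no computable bound. This holds under complete observation, with one private and two shared events. The alphabet is minimal: the problem is decidable with at most one shared event, and trivial without private events. For projections that treat all agents alike, the problem is PSPACE-complete, and a violation needs $\Theta(n^2)$ copies of an $n$-state agent in the worst case. For LROC, two agents suffice.

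## 1. Introduction

A supervisor designed on an abstraction of a discrete-event system is useful only if the abstraction is consistent with the plant. For the projections of hierarchical control under partial observation, one of the requirements is *local observation consistency* (LOC) of Boutin et al. [4]. In multi-agent control [12, 13], the abstraction is a relabeling that identifies the events of isomorphic agents, and the corresponding requirement is *local relabeling observation consistency* (LROC).

For a single plant, both conditions are well understood. Masopust [14] extended LOC to masks, which include relabelings, and proved that verifying LOC or LROC is PSPACE-complete for nondeterministic plants and polynomial for deterministic ones. The global conditions that accompany them are PSPACE-complete [15] or undecidable [17] even for deterministic plants.

The purpose of the multi-agent framework, however, is a design that does not depend on the number of agents. The algorithms of [14] work on the composed plant and have to be run again whenever an agent is added. One would like to run them only up to a *cutoff*, a number of agents beyond which no first violation can appear. We determine when this is possible for copies of a deterministic agent with private and globally shared events, a model studied by Rohloff and Lafortune [19].

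We show that three problems that have the same complexity in [14] now separate completely.

- For the relabeling that forgets the identities of the agents, LOC for all numbers of agents is undecidable and has no computable cutoff (Theorem 12). It suffices that the agents have one private event and share a clock event and one terminal event, all observable. With at most one shared event, the problem is decidable (Theorem 9). If no shared event is controllable, two agents are a cutoff (Proposition 7).
- For projections that treat all agents alike, LOC for all numbers of agents is PSPACE-complete, and the optimal cutoff for $n$-state agents is $\Theta(n^2)$ (Theorem 15).
- For LROC, two agents are a cutoff, and the problem remains polynomial (Theorem 16).

Undecidability and cutoffs are classical topics of parameterized verification [1, 6, 8], from which we take the ideas of letting one agent imitate another and of counting agents by a Petri net. The usual simulations of counter machines are not directly available here. Our plants have no distinguished agent, and a counterexample remains one when all its agents are duplicated. Undecidability is known for counter systems with continuous, scalable updates [2], but they have a finite control that selects the next operation. Our agents share nothing but a clock until their last step.

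We therefore let the agents solve a single homogeneous system of linear constraints, repeated at every step. Related systems occur in linear control, where Fijalkow et al. [7] proved reachability undecidable for finite unions of affine input sets and Positivity-hard for convex polytopes. Recent undecidability results for linear constraint loops [24, 25] concern integer points of a polyhedron, whereas integrality is no restriction for a homogeneous system. We prove the statement we need in Lemma 11. It combines the known simulation of machines by piecewise-linear networks [20, 22] with linear programming duality [21]. The chain of subspaces in Lemma 8 is modeled on the invariant subspace algorithm of geometric control [23].

## 2. Preliminaries

We use the standard notation of supervisory control [5], and we write $[N]=\{1,\dots,N\}$ and $\mathbb N=\{0,1,\dots\}$. All states of a plant are final, so that its language is prefix-closed. The observation $P$ erases the unobservable events. A *mask* $M$ is a morphism that maps every event to an abstract event or to $\varepsilon$. In the latter case the event is *erased*, and a string is erased if all its events are.

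**Definition 1** ([4, 14]). A prefix-closed language $L$ is *LOC* with respect to $M$ if the following holds. Whenever $s,s'\in L$ satisfy $P(s)=P(s')$, and $e$ is a controllable, nonerased event with $M(s)M(e),\,M(s')M(e)\in M(L)$, there are erased strings $y,y'$, called *fillers*, with $P(y)=P(y')$ and $sye,\,s'y'e\in L$.

**Definition 2** ([13]). Let $R$ be a mask that erases nothing. A prefix-closed language $L$ is *LROC* with respect to $R$ if $sb,\,s'b'\in L$ implies $s'b\in L$ whenever $P(s)=P(s')$ and $b,b'$ are unobservable events with $R(b)=R(b')$.

An *agent* is a deterministic finite automaton (DFA) $A=(S,\Gamma\mathbin{\dot\cup}\Pi,\delta,q_0)$ with a partial transition function and $n=|S|$ states. The events of $\Gamma$ are *shared*, and those of $\Pi$ are *private*. For $N\ge1$, let
$$\Sigma_N=\Gamma\cup\{a_i: a\in\Pi,\ i\in[N]\}.$$
The copy $a_i$ is observable or controllable exactly if $a$ is. The morphism $\pi_i$ keeps the shared events, maps $a_i$ to $a$, and erases $a_j$ for $j\ne i$. The plant $A^N$ is the parallel composition of $N$ copies of $A$. It is a DFA with the state set $S^N$ and the language
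$$L_N=\{s\in\Sigma_N^*:\pi_i(s)\in L(A)\text{ for all }i\in[N]\}.$$

We consider two kinds of abstraction. *The relabeling* $R$ keeps the shared events and maps every $a_i$ to $a$. A *projection* $Q$ is given by a set $E\subseteq\Gamma\cup\Pi$. It erases the events of $E$ together with all their copies, and leaves the other events unchanged.

**Definition 3.** An agent satisfies a condition *uniformly* if $L_N$ satisfies it for every $N\ge1$. Otherwise, its *threshold* is the least $N$ for which the condition fails.

For $R$, all fillers are empty. Hence, as observed in [14], $L_N$ fails LOC with respect to $R$ if and only if there are $s,z\in L_N$ and controllable events $e,e'$ with
$$R(s)=R(z),\qquad R(e)=R(e'),\qquad ze'\in L_N,\qquad se\notin L_N. \tag{1}$$
We call $(s,z)$ a *counterexample for $e$*. If $e$ is shared, then $e'=e$.

**Example 4.** Let $\Gamma=\{g,e\}$ and $\Pi=\{a\}$, with only $e$ controllable. For $k\ge2$, let $L(A)$ be the prefix closure of $\{g,\ a^kg,\ age\}$. If $ze\in L_N$, then $R(z)=a^Ng$. A string $s\in L_N$ with the same image writes $N$ as a sum of $N$ numbers from $\{0,1,k\}$, and $se\notin L_N$ means that not all of them are $1$. This is possible exactly if $N\ge k$, and so the threshold is $k$.

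## 3. Upper Bounds

Agents can be deleted and duplicated. For a map $f\colon[m]\to[N]$, let $h_f\colon\Sigma_N^*\to\Sigma_m^*$ be the morphism that keeps the shared events and replaces $a_i$ by the concatenation of all $a_j$ with $f(j)=i$, in increasing order of $j$.

**Lemma 5.** *We have $\pi_j(h_f(s))=\pi_{f(j)}(s)$ for all $s$ and $j$, and hence $h_f(L_N)\subseteq L_m$. Moreover, $h_f$ commutes with $P$ and with every projection $Q$.*

*Proof.* It suffices to check the identities on single events. The first is the definition of $h_f$. The others hold because all copies of an event have the same status. ∎

**Theorem 6.** *For projections, the threshold of LOC is at most $n^2$ whenever it exists, and uniform LOC verification is in PSPACE.*

*Proof.* Suppose that $L_m$ is LOC for all $m\le n^2$, and let $s,s',e$ satisfy the premise of Definition 1 in $L_N$. The *type* of an agent is the pair of its states after $s$ and after $s'$. Let $m\le n^2$ types occur. Let $f\colon[m]\to[N]$ select one agent of each type, including the owner of $e$ if $e$ is private. Let $f'\colon[N]\to[m]$ be such that $i$ and $f(f'(i))$ have the same type.

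Then $\bar e=h_f(e)$ is a single event. By Lemma 5, $h_f(s)$ and $h_f(s')$ are strings of $L_m$ with the same observation, and
$$Q(h_f(s))\,\bar e=h_f(Q(s)e)\in h_f(Q(L_N))\subseteq Q(L_m).$$
The same holds for $s'$. Thus LOC of $L_m$ gives fillers $y,y'$ for $h_f(s)$, $h_f(s')$, and $\bar e$.

The strings $h_{f'}(y)$ and $h_{f'}(y')$ are erased and have the same observation. The state of agent $i$ after $s$ is the state of agent $f'(i)$ after $h_f(s)$, and so $s\,h_{f'}(y)\,h_{f'}(\bar e)\in L_N$. If $e$ is shared, then $h_{f'}(\bar e)=e$. Otherwise, $h_{f'}(\bar e)$ consists of private events of distinct agents, one of which is $e$. In both cases, $s\,h_{f'}(y)\,e\in L_N$, and likewise $s'h_{f'}(y')\,e\in L_N$. Hence $L_N$ is LOC.

It remains to test $A^m$ for each $m\le n^2$. By [14, Sec. 3], a DFA fails LOC for a projection if and only if there are a controllable, nonerased event $e$ and states $c,c'$ such that one of the following holds.

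1. The states $c,c'$ are reached by strings with the same $Q$-image, and $e$ can be enabled by an erased string from $c'$ but not from $c$.
2. The states $c,c'$ are reached by strings with the same observation, and $e$ can be enabled by an erased string from each of them, but not by two erased strings with the same observation.

Each of these is a Boolean combination of reachability questions in graphs on $S^m$ or $S^m\times S^m$ whose edges can be tested in polynomial time. By Savitch's theorem [3], polynomial space suffices to go through all $m,e,c,c'$. ∎

This proof fails for $R$, because deleting agents does not preserve the equality $R(s)=R(z)$. Private controllable events are nevertheless easy.

**Proposition 7.** *If some $L_N$ has a counterexample for a private event, then so does $L_2$. In particular, if no shared event is controllable, then $A$ is uniformly LOC with respect to $R$ if and only if $L_2$ is LOC.*

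*Proof.* Let (1) hold with $e=a_i$ and $e'=a_j$. Since $R(s)=R(z)$, the strings $\pi_i(s)$ and $\pi_j(z)$ contain the same sequence of shared events. Hence there is $w\in L_2$ with $\pi_1(w)=\pi_i(s)$ and $\pi_2(w)=\pi_j(z)$. Then $wa_2\in L_2$ and $wa_1\notin L_2$, so $(w,w)$ is a counterexample. ∎

For the rest of this section, let $\Gamma=\{g\}$. A *twin run* consists of two runs of some $A^N$, the left and the right one, that start in arbitrary states and whose strings have the same $R$-image. Its *duration* is the number of occurrences of $g$ in that image. The *counts* of a state of $A^N$ form the vector in $\mathbb N^S$ that gives the number of agents in each state. The *difference* of a twin run at some position is the vector of left counts minus the vector of right counts.

We use three operations on twin runs.

- Exchanging the sides negates the differences.
- Two twin runs of the same duration $D$ can be *added*. We place them on disjoint sets of agents and, on each side, merge the strings $s_0g s_1\cdots gs_D$ and $s'_0g s'_1\cdots gs'_D$ into $s_0s'_0\,g\,s_1s'_1\cdots g\,s_Ds'_D$. The initial differences add up, and so do the final ones.
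- Two twin runs can be concatenated if, on each side, the final counts of the first are the initial counts of the second. Indeed, renumbering the agents of one side does not change the $R$-image.

A state of $A$ is *live* if strings with arbitrarily many occurrences of $g$ can be executed from it. By the pigeonhole principle, a string with $n$ occurrences suffices. Let $S_t$ be the set of live states reached from $q_0$ by strings of $(\Pi^*g)^t$. Every state that leads to a live state is live, so $S_{t+1}$ is determined by $S_t$. We can therefore compute $t_0\ge0$ and $p\ge1$ with $S_{t_0}=S_{t_0+p}$, and we denote this set by $Z$.

Under strings of $(\Pi^*g)^p$, every state of $Z$ has a predecessor in $Z$ and a successor in $Z$, and all its live successors are in $Z$.

**Lemma 8.** *If there is a counterexample for $g$, then there is one, possibly with more agents, of duration less than $t_0+(n+1)p+n$.*

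*Proof.* Consider a counterexample $(s,z)$ of duration $T\ge t_0+(n+1)p+n$, viewed as a twin run with $s$ on the left. Its existence implies $Z\neq\emptyset$. We construct a counterexample of duration $T-p$.

For $j\ge1$, a *$j$-block* is a twin run with $R$-image in $(\Pi^*g)^{jp}$ that starts and ends with all agents of both sides in $Z$. Let $\Lambda_j$ be the set of pairs $(x,x')\in\mathbb Q^Z\times\mathbb Q^Z$ such that, for some integer $k\ge1$, some $j$-block has the initial difference $kx$ and the final difference $kx'$. A block with identical sides gives $(0,0)\in\Lambda_j$. Since blocks can be added and their sides exchanged, $\Lambda_j$ is a vector space.

We claim that
$$\Lambda_{j+1}=\{(x,x''):(x,x')\in\Lambda_1\text{ and }(x',x'')\in\Lambda_j\text{ for some }x'\}.$$
For the inclusion $\subseteq$, cut a $(j+1)$-block after its $p$-th $g$. The states at the cut are live, and hence belong to $Z$.

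For the converse, after taking multiples, we have a $1$-block that ends with left and right counts $(X,Y)$ and a $j$-block that starts with counts $(X',Y')$, where $X-Y=X'-Y'$. To the first, add a $1$-block with identical sides that ends with the counts $Y'$. To the second, add a $j$-block with identical sides that starts with the counts $Y$. Such blocks exist because the states of $Z$ have predecessors and successors in $Z$. No difference changes, and the two results can be concatenated because $(X+Y',Y+Y')=(X'+Y,Y'+Y)$. This proves the claim.

Let $U_0=\mathbb Q^Z$, and let $U_j$ be the space of first components of $\Lambda_j$. By the claim,
$$U_{j+1}=\{x:(x,x')\in\Lambda_1\text{ for some }x'\in U_j\}.$$
Thus $U_0\supseteq U_1\supseteq\cdots$, and the chain is constant as soon as two consecutive terms agree. Since $\dim U_0\le n$, we have $U_j=U_n$ for all $j\ge n$.

Now cut the counterexample after its $(t_0+p)$-th $g$. The remaining twin run $\rho$ has duration $D=T-t_0-p\ge np+n$, and it starts in $Z$. Its part up to the $np$-th $g$ is an $n$-block, because at least $n$ further occurrences of $g$ follow. The initial difference $x$ of $\rho$ therefore belongs to $U_n$.

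Choose $j\ge n$ with $jp>D$. Since $-x\in U_j$, some $j$-block has the initial difference $-kx$ with $k\ge1$. Let $\rho'$ be the prefix of this block that stops just before its $(D+1)$-th $g$. It has duration $D$, and all agents enable $g$ at its end.

The sum of $\rho'$ and $k$ copies of $\rho$ starts in $Z$ with difference zero. At its end, all right agents enable $g$, and some left agent does not. Since $Z=S_{t_0}$, its common initial counts can be reached from the initial state of the plant by a string with $t_0$ occurrences of $g$. Prefixing both sides with this string gives a counterexample of duration $t_0+D=T-p$. ∎

**Theorem 9.** *For agents with at most one shared event, uniform LOC with respect to $R$ is decidable.*

*Proof.* By Proposition 7 and Lemma 8, it suffices to decide, for a controllable shared event $g$ and a given $T$, whether some $L_N$ has a counterexample for $g$ of duration $T$.

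Construct a Petri net with a left and a right place $(t,q)$ for every *layer* $t\in\{0,\dots,T\}$ and every $q\in S$. It has three kinds of transitions.

1. Create one token on each of the two places $(0,q_0)$.
2. For $a\in\Pi$, move a left token from $(t,q)$ to $(t,\delta(q,a))$ and, at the same time, a right token from $(t,q')$ to $(t,\delta(q',a))$.
3. For $t<T$, move a token of either side from $(t,q)$ to $(t+1,\delta(q,g))$.

Call a marking *bad* if all tokens are in layer $T$, all right tokens are on states that enable $g$, and some left token is not. A counterexample of duration $T$ gives a firing sequence from the empty marking to a bad one.

Conversely, reorder such a sequence as follows. Put the transitions of kind 1 first. Then, layer by layer, put those of kind 2 in their original order, followed by those of kind 3. The moves of every individual token keep their order. Since all tokens pass through all layers, the result describes a counterexample of duration $T$.

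Finally, add a new place and transitions on layer $T$ that delete any left token, delete a right token on a state enabling $g$, or move a left token from a state not enabling $g$ to the new place. These transitions can always be postponed to the end. Hence a bad marking is reachable if and only if the marking whose only token is on the new place is reachable. Reachability of a marking in a Petri net is decidable [16]. ∎

## 4. Lower Bounds

In Example 4, the relabeling imposes one linear equation on the numbers of agents that make each choice. With a clock, it imposes such equations at every step.

A *constraint system* $\mathcal C=(B,B',C,F)$ consists of three integer matrices with $J$ rows and $d$ columns and a set $F\subseteq[d]$. A *trajectory* of $\mathcal C$ is a sequence $x_0,\dots,x_T\in\mathbb N^d$, where $T\ge0$, such that
$$Cx_0=0,\qquad Bx_{t-1}+B'x_t=0\quad(1\le t\le T),\qquad x_T(\ell)=0\quad(\ell\in F).$$
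It is *nonzero* if some $x_t$ is nonzero.

**Lemma 10.** *From $\mathcal C$, one can compute an agent with $\Gamma=\{g,e\}$ and $\Pi=\{a\}$ such that $L_N$ fails LOC with respect to $R$ if and only if $\mathcal C$ has a nonzero trajectory with $\sum_{\ell=1}^d(\ell+1)x_t(\ell)\le N$ for all $t$. All events are observable, only $e$ is controllable, and no event can follow $e$.*

*Proof.* Let $b\ge1$ be an integer that is at least twice the largest absolute value of a matrix entry. For an integer $w\ge-b$, write $\langle w\rangle=a^{b+w}g$. Extend the three matrices by zero columns with the indices $-1$ and $0$.

The agent works in rounds $t=0,1,\dots$. In round $t$, it makes a *choice* $k_t\in\{-1,0,\dots,d\}$ and selects a *flag* $f_t\in\{0,1\}$. The only restriction is that $f_t=1$ if $k_t\in F$. The string of the round is
$$\rho_t=\langle k_t\rangle\langle w_{t,1}\rangle\cdots\langle w_{t,J}\rangle\langle f_t\rangle,$$
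where $w_{0,j}=C(j,k_0)$, and $w_{t,j}=B(j,k_{t-1})+B'(j,k_t)$ for $t\ge1$. The language $L(A)$ consists of

- the prefixes of all strings $\rho_0\cdots\rho_T$, and
- the strings $\rho_0\cdots\rho_T\,e$ with $k_0=\dots=k_T=0$ and $f_T=0$.

A DFA for this language stores the position in the round, the number of $a$'s since the last $g$, the last two choices, the last flag, whether the round is the first one, and whether all choices have been $0$.

Let $(s,z)$ be a counterexample, necessarily for $e$. In $z$, every agent completes the same number $T+1$ of rounds, always chooses $0$, and has the last flag $0$. In particular, $z$ ends with $g$ and does not contain $e$. Since $R(s)=R(z)$, every $\pi_i(s)$ also consists of $T+1$ complete rounds. Denote its parameters by $k^i_t$, $w^i_{t,j}$, and $f^i_t$.

The occurrences of $g$ divide $s$ and $z$ into segments of equal lengths. Comparing these lengths gives
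$$\sum_i k_t^i=0,\qquad \sum_i w^i_{t,j}=0,\qquad \sum_i f^i_T=0 \tag{2}$$
for all $t$ and $j$. For $\ell\in[d]$, let $x_t(\ell)$ be the number of agents with $k^i_t=\ell$. The second equation of (2) says that $Cx_0=0$ and $Bx_{t-1}+B'x_t=0$. The third says that all last flags are $0$, so that $x_T$ vanishes on $F$. Thus $x_0,\dots,x_T$ is a trajectory.

By the first equation, exactly $\sum_\ell \ell\,x_t(\ell)$ agents choose $-1$ in round $t$, which gives the bound on $N$. Since $se\notin L_N$ and all last flags are $0$, some agent makes a nonzero choice in some round $t$. By the first equation again, some choice in that round is positive, and so $x_t\ne0$.

Conversely, take a nonzero trajectory that satisfies the bound. We define $s$ round by round. In round $t$, let $x_t(\ell)$ agents choose $\ell$ for each $\ell\in[d]$, let $\sum_\ell\ell\,x_t(\ell)$ agents choose $-1$, and let the others choose $0$. An agent selects the flag $1$ exactly if its choice is in $F$. Then (2) holds, no matter which agents make which choices.

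In $z$, let every agent always choose $0$ and select the same flags as in $s$. Then $R(s)=R(z)$. All last flags are $0$, and hence $ze\in L_N$. Some choice in $s$ is nonzero, and hence $se\notin L_N$. ∎

The trajectories of a given length are closed under addition, so a constraint system cannot directly express the case distinction of a zero test. It can, however, express the inequality $y\ge\max(0,x)$. We force equality by making the trajectory carry a solution of a dual linear program, which is computed backward in time.

**Lemma 11.** *From a two-counter machine, one can compute a constraint system that has a nonzero trajectory if and only if the machine halts.*

*Proof.* We take machines with instructions $(\kappa_\ell,\eta_\ell,\alpha_\ell,\beta_\ell)$ for $\ell\in[m]$. Instruction $\ell$ adds $\eta_\ell\in\{-1,1\}$ to the counter $\kappa_\ell\in\{1,2\}$, except that decrementing zero gives zero. It then jumps to $\alpha_\ell$ if the counter was zero before the update, and to $\beta_\ell$ otherwise. A jump to $0$ halts. The machine starts at instruction $1$ with both counters zero.

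*The machine as a piecewise-linear map.* Write $x^+$ for the coordinatewise maximum of $x$ and $0$. Consider vectors in $\mathbb N^{3m+2}$ with the coordinates $\mathit{cnt}_1,\mathit{cnt}_2$ and $\mathit{at}_\ell,\mathit{run}_\ell,\mathit{zero}_\ell$ for $\ell\in[m]$. The simultaneous assignments
$$\begin{aligned}
\mathit{cnt}_\kappa&\leftarrow\Big(\mathit{cnt}_\kappa+\sum_{\ell:\,\kappa_\ell=\kappa}\eta_\ell\,\mathit{at}_\ell\Big)^+,\\
\mathit{run}_\ell&\leftarrow \mathit{at}_\ell,\\
\mathit{zero}_\ell&\leftarrow(\mathit{at}_\ell-\mathit{cnt}_{\kappa_\ell})^+,\\
\mathit{at}_k&\leftarrow\Big(\sum_{\ell:\,\alpha_\ell=k}\mathit{zero}_\ell+\sum_{\ell:\,\beta_\ell=k}(\mathit{run}_\ell-\mathit{zero}_\ell)\Big)^+
\end{aligned}$$
define a map $\varphi(y)=(Wy)^+$ with an integer matrix $W$.

Encode a configuration at instruction $\ell$ by its counter values and $\mathit{at}_\ell=1$, with all other coordinates zero. One application of $\varphi$ updates the counter, moves the $1$ from $\mathit{at}_\ell$ to $\mathit{run}_\ell$, and records the test in $\mathit{zero}_\ell$. A second application gives the code of the next configuration or, after a jump to $0$, clears everything but the counters.

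Let $\iota$ encode the initial configuration, and let $H$ be the set of all coordinates $\mathit{at}_\ell$ and $\mathit{run}_\ell$. The machine halts if and only if $\varphi^T(\iota)$ vanishes on $H$ for some $T$.

*The system.* Let $\omega$ be the largest sum of absolute values in a column of $W$, let $K=2\omega+1$, and let $\mathbf 1$ be the all-ones vector. The vector $x_t$ consists of $y_t,\sigma_t,u_t,v_t\in\mathbb N^{3m+2}$ and $\lambda_t,c_t,h_t,r_t\in\mathbb N$. For $1\le t\le T$, we require
$$\lambda_t=\lambda_{t-1},\qquad c_{t-1}+\lambda_{t-1}=K(c_t+\lambda_t), \tag{3}$$
$$y_t=Wy_{t-1}+\sigma_t, \tag{4}$$
$$u_{t-1}+v_t=(c_t+\lambda_t)\mathbf 1+W^{\top}u_t, \tag{5}$$
$$h_t=Kh_{t-1}+\mathbf 1\cdot y_t,\qquad h_t+r_t=h_{t-1}+r_{t-1}. \tag{6}$$
The initial conditions are
$$y_0=\lambda_0\iota,\qquad \sigma_0=v_0=0,\qquad h_0=0,\qquad r_0=u_0\cdot W\iota.$$
The final conditions are that $c_T$, $u_T$, and $r_T$ are zero and that $y_T$ vanishes on $H$. All equations are linear and homogeneous. After padding the matrices with zero rows, they form a constraint system.

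*Two consequences.* Consider any integer solution of (3)–(6) and of the initial conditions with $c_T=0$ and $u_T=0$. Then $\lambda_t$ is a constant $\lambda$, and
$$c_t+\lambda=\lambda K^{T-t},\qquad h_T=\sum_{t=1}^TK^{T-t}\,\mathbf 1\cdot y_t,\qquad r_T=r_0-h_T.$$
Using (4), then (5), and telescoping, we obtain
$$\begin{aligned}
\sum_{t=1}^T(u_{t-1}\cdot\sigma_t+v_t\cdot y_t)
&=\sum_{t=1}^T\big((u_{t-1}+v_t)\cdot y_t-u_{t-1}\cdot Wy_{t-1}\big)\\
&=\lambda h_T+\sum_{t=1}^T(u_t\cdot Wy_t-u_{t-1}\cdot Wy_{t-1})\\
&=\lambda h_T-\lambda r_0\;=\;-\lambda r_T .
\end{aligned} \tag{7}$$

Next, suppose that $\lambda>0$ and that all entries of $u_t$ lie in $[0,2\lambda K^{T-t-1}]$, as they do for $t=T$. Then the entries of $W^\top u_t$ have absolute value at most $2\omega\lambda K^{T-t-1}<\lambda K^{T-t}$. Hence, in every coordinate,
$$0<(c_t+\lambda)\mathbf 1+W^\top u_t<2\lambda K^{T-t}\,\mathbf 1 . \tag{8}$$
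If $u_{t-1}$ and $v_t$ are nonnegative and satisfy (5), then the entries of $u_{t-1}$ lie in $[0,2\lambda K^{T-t}]$. Thus (8) propagates backward from $t=T$ to $t=1$.

*A nonzero trajectory implies halting.* Suppose first that a trajectory has $\lambda=0$. Then all $c_t$ are zero, and (5), read backward, shows that all $u_t$ and $v_t$ are zero. Hence $r_0=0$. By (6) and nonnegativity, all $h_t$ and $r_t$ are zero. Then all $y_t$ are zero, and by (4) so are all $\sigma_t$.

A nonzero trajectory therefore has $\lambda>0$. By (5) and (8), every entry of $u_{t-1}+v_t$ is positive. Since $r_T=0$, all the nonnegative products on the left of (7) vanish. In every coordinate, therefore, $\sigma_t$ or $y_t$ is zero. Together with (4), this gives $y_t=(Wy_{t-1})^+$. Hence $y_T=\lambda\varphi^T(\iota)$, and since $y_T$ vanishes on $H$, the machine halts.

*Halting implies a nonzero trajectory.* Let $\varphi^T(\iota)$ vanish on $H$. Set $\lambda_t=1$, $c_t=K^{T-t}-1$, and $y_t=\varphi^t(\iota)$. Set $\sigma_0=v_0=0$, and define $\sigma_t$ for $t\ge1$ by (4). Then $\sigma_t\ge0$, and in every coordinate $\sigma_t$ or $y_t$ is zero.

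Set $u_T=0$, and define $u_{t-1}$ and $v_t$ for $t=T,\dots,1$ as follows. In each coordinate, assign the whole right-hand side of (5) to $u_{t-1}$ if $\sigma_t$ is zero there, and to $v_t$ otherwise. The other vector gets $0$. By the induction that gave (8), these vectors are nonnegative.

Finally, define $h_t$ and $r_t$ by the initial conditions and (6). The left-hand side of (7) is zero by construction, and so $r_T=0$. Since $h_t$ is nondecreasing, $r_t=h_T-h_t\ge0$. We have obtained a nonzero trajectory. ∎

**Theorem 12.** *Uniform LOC verification with respect to $R$ is $\Pi^0_1$-complete, and no computable function of $n$ bounds the thresholds. Both statements hold for deterministic, completely observed agents with one private event and two shared events, of which one is the only controllable event and occurs at most once.*

*For fixed sizes of $\Gamma$ and $\Pi$, the problem is undecidable if and only if $|\Gamma|\ge2$ and $|\Pi|\ge1$.*

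*Proof.* LOC of $L_N$ is decidable for each $N$ [14], so the problem is in $\Pi^0_1$. By Lemmas 10 and 11, a two-counter machine does not halt if and only if the corresponding agent is uniformly LOC. The halting problem for these machines is $\Sigma_1^0$-complete [18]. A computable bound on the thresholds of these agents would reduce it to finitely many decidable instances.

Adding unused events does not affect the reduction. If $|\Gamma|\le1$, then Theorem 9 applies. If $\Pi=\emptyset$, then $R$ is the identity and (1) is impossible. ∎

In particular, every decidable sufficient condition for uniform LOC with respect to $R$ misses some agent that is uniformly LOC.

We now show that both bounds of Theorem 6 are tight, the cutoff up to a constant factor. Here the alphabet grows with the instance.

**Proposition 13.** *Uniform LOC verification for projections is PSPACE-hard, even under complete observation.*

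*Proof.* It is PSPACE-complete to decide whether complete DFAs $B_1,\dots,B_k$ over an alphabet $\Delta$ accept a common string [11]. We may assume that each of them accepts some string.

The agent consists of a new initial state $q_0$ and the automata $B_\ell$. A private event $u^\ell$ leads from $q_0$ to the initial state of $B_\ell$. The events of $\Delta$ are shared. A shared event $\mathit{reset}$ leads from every state of $B_\ell$ to the initial state of $B_\ell$, and a shared event $e$ labels a self-loop at every accepting state. Only $e$ is controllable, all other events are erased, and all events are observable.

All agents may select $B_1$, so $Q(L_N)=e^*$. Thus $L_N$ is LOC if and only if $e$ can be enabled by an erased string after every $s\in L_N$.

If all $B_\ell$ accept $w$, such a string moves the agents that are still in $q_0$ to $B_1$ and continues with $\mathit{reset}\,w$. Conversely, let $N=k$, and let $s$ consist of the events by which each agent $\ell$ selects $B_\ell$. If an erased string enables $e$ after $s$, then its longest suffix without $\mathit{reset}$ is accepted by all $B_\ell$. ∎

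**Proposition 14.** *For every $k\ge2$, there are an agent with $5k+1$ states and a projection for which the threshold of LOC is $\binom k2$.*

*Proof.* The states are $q_0$ and $\ell,\ell^a,\ell^b,\ell^{ab},\ell^*$ for every *label* $\ell\in[k]$. The transitions are the following.

- A private event $u^\ell$ leads from $q_0$ to $\ell$.
- For $1\le i<j\le k$, a shared event $\gamma_{ij}$ leads from $i$ to $i^a$, from $j$ to $j^b$, and from every other $\ell$ to $\ell^{ab}$.
- A private event $a$ leads from $\ell^a$ and $\ell^{ab}$ to $\ell^*$. A private event $b$ leads from $\ell^b$ and $\ell^{ab}$ to $\ell^*$.
- A shared event $\mathit{reset}$ leads from all five states with the label $\ell$ to $\ell$.
- A shared event $e$ labels a self-loop at $\ell^*$.

Only the events $u^\ell$ are unobservable. Only $e$ is controllable, and all other events are erased. Again $Q(L_N)=e^*$, so LOC asks for fillers for all $s,s'\in L_N$ with $P(s)=P(s')$.

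Let $N<\binom k2$, and take such strings $s,s'$. On each side, begin the filler by giving a label to every agent that is still in $q_0$. Every agent now has a label $\ell$ on one side and a label $\ell'$ on the other. Choose $i<j$ such that $\{i,j\}$ is none of these $N$ sets $\{\ell,\ell'\}$. After $\mathit{reset}\,\gamma_{ij}$, every agent has an event, $a$ or $b$, that it can execute on both sides. Executing these events in the same order completes the fillers.

Let $N=\binom k2$, and index the agents by the pairs $i<j$. Let $s$ and $s'$ be unobservable strings that give the agent $(i,j)$ the label $i$ and the label $j$, respectively. No unobservable event can follow, so fillers with the same observation are equal. To enable $e$, the filler must contain some event $\gamma_{ij}$, and after the last such event every agent must move from its new state by $a$ or $b$. But the agent $(i,j)$ can execute only $a$ on one side and only $b$ on the other. Hence $L_N$ is not LOC. ∎

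Theorem 6 and Propositions 13 and 14 give the following.

**Theorem 15.** *Uniform LOC verification for projections is PSPACE-complete, and the largest threshold of an agent with at most $n$ states is $\Theta(n^2)$.* ∎

## 5. Local Relabeling Observation Consistency

LROC refers to the same relabeling as Theorem 12. However, it compares strings only through $P$, and so agents can be deleted.

**Theorem 16.** *An agent is uniformly LROC with respect to $R$ if and only if $L_2$ is LROC. Hence uniform LROC is decidable in polynomial time.*

*Proof.* Let $s,s',b,b'$ violate Definition 2 in $L_N$. Then $b\ne b'$ and $R(b)=R(b')$, so $b=a_i$ and $b'=a_j$ for a private event $a$ and $i\ne j$. Let $f(1)=i$ and $f(2)=j$. By Lemma 5, the strings $h_f(s)$ and $h_f(s')$ have the same observation, and $h_f(s)a_1,\ h_f(s')a_2\in L_2$.

Since $s'\in L_N$ and $s'a_i\notin L_N$, we have $\pi_i(s')a\notin L(A)$, and hence $h_f(s')a_1\notin L_2$. Thus $L_2$ is not LROC. The DFA $A^2$ has $n^2$ states, and LROC of a DFA is decidable in polynomial time [14, Sec. 5]. ∎

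One agent is not enough, since $R$ is injective for $N=1$. If $L(A)=\{\varepsilon,a\}$ with $a$ private and unobservable, then $L_2$ fails LROC for $s=\varepsilon$, $s'=a_1$, $b=a_1$, and $b'=a_2$.

## 6. Conclusion

For copies of a deterministic agent with private and globally shared events, the polynomial bound of [14] extends to all numbers of agents for LROC. It also extends for LOC with respect to the relabeling if no shared event is controllable. For projections, quadratically many agents must be examined in the worst case, and the problem is PSPACE-complete. For the relabeling, one private and two shared events make LOC undecidable, and neither number can be reduced. Theorem 9 gives decidability only, and the exact complexity for one shared event remains open. Counting abstractions and cutoffs developed for other classes of systems [9, 10] may suggest further decidable cases.
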